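\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of a Corrected Stability Theorem for Multi-Level Power-Imbalance Allocation Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Multi-Level Power-Imbalance Allocation Control} (MLPIAC) is a secondary frequency control law of Xi, Lin, Shen and van Schuppen for lossless power networks. Their main theorem asserts that the secure synchronous state is unique, and that it is locally asymptotically stable when the gain ratio $k_2/k_1$ exceeds an explicit bound. The theorem cannot be proved at full strength, because its stability assertion is false: a ring of four machines meets all the hypotheses, with $k_2/k_1$ arbitrarily large, and has the eigenvalue $+1$. A corrected theorem is given a short proof, based on one scalar inequality and one completion of squares. It yields local exponential stability under the original hypotheses and two additional bounds, on the spread of the price-weighted inertias and of the price-weighted droop coefficients. Neither bound can be omitted. The general form of the corrected theorem covers every system for which the node-wise inequalities of the original Lyapunov argument can be satisfied. The uniqueness assertion holds for all positive gains.
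\end{abstract}

\section{Introduction}\label{Sec:intro}

After a change of load, droop control leaves a power network at a common frequency that differs from the nominal one. Secondary control removes this offset and, ideally, shares the effort among the sources at the least cost. This can be done by a central controller \cite{DG} or by local controllers that average their marginal costs \cite{SDB}. Stability of the distributed laws has been established by linearization \cite{SDB}, by passivity \cite{TBD,KMDL}, and by time-scale separation \cite{SP}.

Xi, Lin, Shen and van Schuppen \cite{XLSS} combined the two architectures in \emph{Multi-Level Power-Imbalance Allocation Control} (MLPIAC). Every area has one controller, and the area controllers run a consensus protocol. Their main result \cite[Theorem 4.2]{XLSS} asserts local asymptotic stability under a single lower bound on a ratio of two gains.\footnote{All statements about \cite{XLSS} refer to its arXiv text.} The argument diagonalizes the communication matrix, splits each nonzero mode into two subsystems, and constructs a Lyapunov function with four parts and several free constants. We know of no other argument for the theorem. The later performance analysis \cite{XLS} refers back to it for stability.

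Our aim was a simpler proof of that theorem. At full strength this aim cannot be met, since the theorem is false as stated. We therefore correct the statement and give a short proof of the corrected one. For connected lossless networks with connected communication and a secure synchronous state, our results are the following.
\begin{enumerate}[(i)]
\item The secure synchronous state is unique for all positive gains. It is locally exponentially stable if there is only one area, or if two scalar inequalities hold at every controlled node (Theorem \ref{thm:main}).
\item These inequalities follow from the gain condition of \cite{XLSS} and two explicit bounds on the heterogeneity of the nodes (Corollary \ref{cor:explicit}). They also hold whenever the node-wise inequalities required by the argument of \cite{XLSS} have a solution (Proposition \ref{prop:compare}).
\item If either heterogeneity bound is omitted, the closed loop can be unstable although every hypothesis of \cite[Theorem 4.2]{XLSS} holds (Proposition \ref{prop:counter}). The examples can be checked by hand.
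\end{enumerate}
As in the statement of \cite{XLSS}, the size of the domain of attraction is not estimated.

The proof tests the linearized equations against an eigenvector. It needs no modal decomposition, no splitting of the controller and no construction of a Lyapunov function. Testing against an eigenvector is classical for quadratic eigenvalue problems \cite{TM}; see \cite{GS} for the use of such problems with swing equations. One scalar multiplier common to all nodes is used in the frequency-domain criteria of Pates and Mallada \cite{PM}. The observation that the total control input obeys an autonomous second-order equation is from \cite{XLSS}, and we rederive the form of it that we need.

Section \ref{Sec:model} fixes the model. Section \ref{Sec:multi} recalls MLPIAC and treats its steady state. Section \ref{Sec:stability} contains the corrected theorem and its proof, Section \ref{Sec:case} the counterexamples, and Section \ref{Sec:conclusion} the conclusion. The appendices compare our condition with the argument of \cite{XLSS} and state the two textbook theorems on linearization that we use.

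\section{Dynamic model and secondary control}\label{Sec:model}

We use the model of \cite{XLSS}. The network is an undirected graph $(\V,\mathcal{E})$. Its nodes are machines ($\V_M$), frequency dependent devices ($\V_F$) and passive loads ($\V_P$). The $n$ nodes of $\V_K=\V_M\cup\V_F$ are controlled. The subscripts $K$ and $P$ restrict a vector to $\V_K$ and $\V_P$. We write $\one$ for a vector of ones and $\dagger$ for the conjugate transpose.

Fix a node $1\in\V_K$ and let $\varphi_i$ be the phase angle of node $i$ relative to it, so that $\varphi_1=0$. With $\varphi_{ij}=\varphi_i-\varphi_j$, the power leaving node $i$ is
\[
F_i(\varphi)=\sum_{j:(i,j)\in\mathcal{E}}B_{ij}\sin\varphi_{ij}.
\]
The frequency deviations $\omega\in\mathbb{R}^n$ and the control inputs $u\in\mathbb{R}^n$ satisfy
\begin{subequations}\label{eq:plant}
\begin{align}
\dot\varphi_K&=\omega-\omega_1\one,\label{eq:plant-a}\\
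M\dot\omega&=P_K-D\omega-F_K(\varphi)+u,\label{eq:plant-b}\\
0&=P_P-F_P(\varphi).\label{eq:plant-c}
\end{align}
\end{subequations}
Here $P$ is the vector of power injections, $D=\diag(D_i)$ contains the droop coefficients and $M=\diag(M_i)$ the inertias. We have $M_i>0$ on $\V_M$ and $M_i=0$ on $\V_F$. Thus the \emph{algebraic equations} are (\ref{eq:plant-c}) and the rows of (\ref{eq:plant-b}) in $\V_F$. The control cost is $\frac12u^T\alpha u$, where $\alpha=\diag(\alpha_i)$ contains the prices.

\begin{assumption}\label{as:network}
The graph $(\V,\mathcal{E})$ is connected, $P$ is constant, $B_{ij}=B_{ji}>0$ on $\mathcal{E}$, and $D_i,\alpha_i>0$ on $\V_K$.
\end{assumption}

It is also assumed in \cite{XLSS} that the capacities of the sources suffice to cover the imbalance $\sum_{i\in\V}P_i$. The capacities do not enter the dynamics, and we do not need this assumption.

\section{Multilevel control approach}\label{Sec:multi}

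\subsection{Definition of MLPIAC}

Divide $\V_K$ into $N$ nonempty areas. Let $R\in\mathbb{R}^{n\times N}$ have the entry $R_{ir}=1$ if node $i$ lies in area $r$, and $R_{ir}=0$ otherwise. Then
\begin{equation}\label{eq:R}
R\one=\one,\qquad \alpha_R^{-1}=R^T\alpha^{-1}R,
\end{equation}
where the second identity defines the diagonal matrix $\alpha_R$ of area prices. The areas communicate over an undirected graph with weights $l_{rq}\ge0$ and Laplacian matrix $L$.

\begin{definition}[MLPIAC \cite{XLSS}]
For gains $k_1,k_2,k_3>0$, the control law has states $\eta,\xi\in\mathbb{R}^N$ and is given by
\begin{subequations}\label{eq:control}
\begin{align}
\dot\eta&=R^TD\omega+k_3L\lambda,\label{eq:control-a}\\
\dot\xi&=-k_1(R^TM\omega+\eta)-k_2\xi,\label{eq:control-b}\\
\lambda&=k_2\alpha_R\xi,\qquad u=\alpha^{-1}R\lambda.\label{eq:control-c}
\end{align}
\end{subequations}
\end{definition}

The entries of $\lambda$ are the marginal costs of the areas. In \cite{XLSS} the centralized case $N=1$ is called GBPIAC, and the fully distributed case $R=I$ is called DPIAC.

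\begin{assumption}\label{as:comm}
The communication graph of the areas is connected.
\end{assumption}

\subsection{Properties of MLPIAC}

A \emph{synchronous state} is an equilibrium $z=(\varphi,\omega,\eta,\xi)$ of the closed loop (\ref{eq:plant}), (\ref{eq:control}). Let $\Psi=\Phi\times\mathbb{R}^n\times\mathbb{R}^N\times\mathbb{R}^N$, where
\[
\Phi=\{\varphi:\ \varphi_1=0,\ |\varphi_{ij}|\le\pi/2\ \text{for all }(i,j)\in\mathcal{E}\}.
\]
We keep the security assumption of \cite{XLSS}.

\begin{assumption}\label{as:secure}
There is a synchronous state $z^*$ with $|\varphi^*_{ij}|<\pi/2$ for all $(i,j)\in\mathcal{E}$.
\end{assumption}

\begin{proposition}\label{prop:unique}
Under Assumptions \ref{as:network}, \ref{as:comm} and \ref{as:secure}, $z^*$ is the only synchronous state in $\Psi$.
\end{proposition}

\emph{Proof:} At an equilibrium $\omega=\omega_1\one$. The sum of the rows of (\ref{eq:control-a}) gives $\omega_1\sum_iD_i=0$. Hence $\omega=0$ and $L\lambda=0$, so $\lambda=c\one$ for a scalar $c$. The sum of the rows of (\ref{eq:plant-b}) and (\ref{eq:plant-c}) gives $c\sum_{i\in\V_K}\alpha_i^{-1}=-\sum_{i\in\V}P_i$. This determines $\lambda$, and with it $\xi$, $u$, $\eta$ and $F(\varphi)$.

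The angles are fixed by the usual monotonicity argument, cf.\ \cite{ASV}. If $\varphi\in\Phi$ and $F(\varphi)=F(\varphi^*)$, then
\begin{align*}
0&=(\varphi-\varphi^*)^T\big(F(\varphi)-F(\varphi^*)\big)\\
&=\sum_{(i,j)\in\mathcal{E}}B_{ij}(\varphi_{ij}-\varphi^*_{ij})(\sin\varphi_{ij}-\sin\varphi^*_{ij}).
\end{align*}
The sine is strictly increasing on $[-\pi/2,\pi/2]$, so $\varphi_{ij}=\varphi^*_{ij}$ on every line. By connectedness $\varphi=\varphi^*$. \hfill$\Box$

\section{Stability analysis of MLPIAC}\label{Sec:stability}

For $i\in\V_K$ define the price-weighted inertia and droop coefficient
\[
m_i=\alpha_iM_i,\qquad d_i=\alpha_iD_i.
\]
Their extreme values over $\V_K$ are $m_{\min},m_{\max},d_{\min},d_{\max}$. For $N\ge2$ let $\kappa=k_3\lambda_{\min}$, where $\lambda_{\min}$ is the least nonzero eigenvalue of $L\alpha_R$, or equivalently of $\alpha_R^{1/2}L\alpha_R^{1/2}$.

Apart from the standing assumptions above, the only hypothesis of \cite[Theorem 4.2]{XLSS} is
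\begin{equation}\label{eq:old}
\frac{k_2}{k_1}>\frac{2d_{\max}}{d_{\min}(1+2\kappa)}.
\end{equation}
Its conclusions are that $z^*$ is unique in $\Psi$ and attracts a domain of initial states. Section \ref{Sec:case} shows that (\ref{eq:old}) does not imply the second conclusion. We replace it as follows.

\begin{assumption}\label{as:gain}
Either $N=1$, or $N\ge2$ and there are $\mu,\delta>0$ such that, for all $i\in\V_K$,
\begin{subequations}\label{eq:gain}
\begin{align}
(d_i-\delta)^2&<4d_i\kappa\delta,\label{eq:gain-d}\\
k_1(m_i-\mu)^2&\le4d_i(\mu-\delta/k_2).\label{eq:gain-m}
\end{align}
\end{subequations}
\end{assumption}

In words, all nodes must be close enough to one reference node with inertia $\mu$ and droop coefficient $\delta$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:network}, \ref{as:comm} and \ref{as:secure} hold for the closed loop (\ref{eq:plant}), (\ref{eq:control}).
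\begin{enumerate}[(a)]
\item The state $z^*$ is the unique synchronous state in $\Psi$.
\item If Assumption \ref{as:gain} also holds, then $z^*$ is locally exponentially stable. In particular, $z^*$ has a neighborhood $\Psi^d\subset\Psi$ such that the trajectory from every initial state in $\Psi^d$ that satisfies the algebraic equations converges to $z^*$.
\end{enumerate}
\end{theorem}

The next statement has no free parameters.

\begin{corollary}\label{cor:explicit}
Let Assumptions \ref{as:network}, \ref{as:comm} and \ref{as:secure} hold, let $N\ge2$, and put $b=1+2\kappa+2\sqrt{\kappa^2+\kappa}$. Then $z^*$ is locally exponentially stable if
\begin{subequations}\label{eq:explicit}
\begin{align}
k_2/k_1&>d_{\max}/(b\,d_{\min}),\label{eq:ratio}\\
d_{\max}/d_{\min}&<b^2,\label{eq:spread-d}\\
k_1\big(\sqrt{m_{\max}}-\sqrt{m_{\min}}\big)^2&\le4d_{\min}.\label{eq:spread-m}
\end{align}
\end{subequations}
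\end{corollary}

\begin{remark}
Since $b>1+2\kappa$, condition (\ref{eq:old}) implies (\ref{eq:ratio}). So \cite[Theorem 4.2]{XLSS} becomes true when (\ref{eq:spread-d}) and (\ref{eq:spread-m}) are added. Both are automatic if $m_i$ and $d_i$ do not depend on $i$, which includes the homogeneous setting analyzed in \cite{XLS}. For any given network, (\ref{eq:explicit}) can be met together with the design rule $k_2\ge4k_1$ of \cite{XLSS}, by taking $k_1$ small and $k_3$ large.
\end{remark}

Assumption \ref{as:gain} enters the proof only through the following scalar inequality. For $s\in\mathbb{C}$ write
\[
p=p(s)=\frac{s(s+k_2)}{k_1k_2}.
\]

\begin{lemma}\label{lem:scalar}
Let $\mu,\delta>0$ satisfy (\ref{eq:gain}), let $\re s\ge0$, and put $w=\mu s+\delta$ and $e_i=w-(m_is+d_i)$. Then, for all $\kappa'\ge\kappa$ and $i\in\V_K$,
\[
\frac{|e_i|^2}{4d_i}<\re\big[\bar w(p+\kappa')\big].
\]
\end{lemma}

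\emph{Proof:} As $\re w>0$, we may take $\kappa'=\kappa$. Let $\sigma=\re s$ and $a=(\mu-\delta/k_2)/k_1$. By (\ref{eq:gain-m}), $0\le a\le\mu/k_1$. Using $\re(s^2)=2\sigma^2-|s|^2$, we find
\begin{align*}
\re\big[\bar w(p+\kappa)\big]&=a|s|^2+(\mu\kappa+\delta/k_1)\sigma+\kappa\delta\\
&\quad+\sigma(\mu|s|^2+2\delta\sigma)/(k_1k_2)\\
&\ge a|s|^2+2\sqrt{a\kappa\delta}\,\sigma+\kappa\delta,
\end{align*}
by the inequality of the arithmetic and geometric means. On the other hand,
\[
|e_i|^2=(\mu-m_i)^2|s|^2+2(\mu-m_i)(\delta-d_i)\sigma+(\delta-d_i)^2.
\]
By (\ref{eq:gain}), $|\mu-m_i|\le2\sqrt{d_ia}$ and $|\delta-d_i|<2\sqrt{d_i\kappa\delta}$. The claim follows term by term, with strict inequality in the constant term. \hfill$\Box$

\medskip
\emph{Proof of Theorem \ref{thm:main}:} Part (a) is Proposition \ref{prop:unique}. For (b), we (i) linearize, (ii) derive one relation from the network and one from the controller, and (iii) combine the two.

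(i). The Jacobian $H$ of $F$ at $\varphi^*$ is the Laplacian matrix of a connected graph with the positive weights $B_{ij}\cos\varphi^*_{ij}$. It is positive semidefinite with kernel spanned by $\one$, so its principal submatrix on $\V_P$ is invertible. By the implicit function theorem, (\ref{eq:plant-c}) determines $\varphi_P$ smoothly near $z^*$. Since $D_i>0$, (\ref{eq:plant-b}) then determines $\omega_i$ for $i\in\V_F$. Near $z^*$ the closed loop is therefore a smooth ordinary differential equation in the remaining variables. Let $J$ be its Jacobian at $z^*$.

From now on $\varphi,\omega,\eta,\xi$ denote complex deviations from $z^*$, with $\varphi_1=0$ and with $\lambda,u$ defined by (\ref{eq:control-c}). A number $s$ is an eigenvalue of $J$ if and only if the system
\begin{subequations}\label{eq:eig}
\begin{align}
s\varphi_K&=\omega-\omega_1\one,\label{eq:eig-a}\\
u&=(sM+D)\omega+(H\varphi)_K,\quad (H\varphi)_P=0,\label{eq:eig-b}\\
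s\eta&=R^TD\omega+k_3L\lambda,\label{eq:eig-c}\\
(s+k_2)\xi&=-k_1(R^TM\omega+\eta)\label{eq:eig-d}
\end{align}
\end{subequations}
has a nonzero solution. By Theorem \ref{thm:indirect}, it suffices to show that every solution with $\re s\ge0$ is zero. Fix such a solution. All sums below run over $\V_K$.

(ii). Since $\one^TH=0$ and $(H\varphi)_P=0$, we have $\one^T(H\varphi)_K=0$. So (\ref{eq:eig-a}) gives $\omega^\dagger(H\varphi)_K=\bar s\,\varphi^\dagger H\varphi$, whose real part is nonnegative. Multiplying (\ref{eq:eig-b}) by $\omega^\dagger$, we obtain
\begin{equation}\label{eq:passive}
\re\sum_i\bar u_i\omega_i\ge\sum_iD_i|\omega_i|^2.
\end{equation}
Next, multiply (\ref{eq:eig-d}) by $s/k_1$ and insert (\ref{eq:eig-c}). This gives
\begin{equation}\label{eq:ctrl}
(p\,\alpha_R^{-1}+k_3L)\lambda=-R^T(sM+D)\omega.
\end{equation}
By (\ref{eq:eig-b}) and (\ref{eq:R}), the entries of the right-hand side add up to $-\one^Tu=-\one^T\alpha_R^{-1}\lambda$. Hence $(1+p)\one^T\alpha_R^{-1}\lambda=0$. Both roots of $s^2+k_2s+k_1k_2$ have negative real part, so $1+p\ne0$ and
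\begin{equation}\label{eq:sum}
\one^T\alpha_R^{-1}\lambda=0.
\end{equation}

(iii). Suppose that $\lambda\ne0$. Then $N\ge2$ by (\ref{eq:sum}), and by (\ref{eq:R})
\[
E:=\lambda^\dagger\alpha_R^{-1}\lambda=\sum_i\alpha_i|u_i|^2>0.
\]
Equation (\ref{eq:sum}) says that $\alpha_R^{-1/2}\lambda$ is orthogonal to the kernel of $\alpha_R^{1/2}L\alpha_R^{1/2}$. Therefore $\kappa':=k_3\lambda^\dagger L\lambda/E\ge\kappa$. Multiply (\ref{eq:ctrl}) by $\lambda^\dagger$ and use $R\lambda=\alpha u$. In the notation of Lemma \ref{lem:scalar},
\[
(p+\kappa')E=-\sum_i(m_is+d_i)\bar u_i\omega_i=\sum_i(e_i-w)\bar u_i\omega_i.
\]
Now multiply by $\bar w$, take real parts, apply (\ref{eq:passive}) and complete the square:
\begin{align*}
\re\big[\bar w(p+\kappa')\big]E
&\le\sum_i\big(|e_iu_i|\,|w\omega_i|-D_i|w\omega_i|^2\big)\\
&\le\sum_i\frac{|e_iu_i|^2}{4D_i}
=\sum_i\frac{|e_i|^2}{4d_i}\,\alpha_i|u_i|^2.
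\end{align*}
This contradicts Lemma \ref{lem:scalar}.

Hence $\lambda=0$, so $\xi=0$ and $u=0$. Then $\omega=0$ by (\ref{eq:passive}), $\eta=0$ by (\ref{eq:eig-d}), and $H\varphi=0$ by (\ref{eq:eig-b}). Since $\varphi_1=0$, also $\varphi=0$. \hfill$\Box$

\medskip
\emph{Proof of Corollary \ref{cor:explicit}:} We verify Assumption \ref{as:gain}. Since $b+1/b=2+4\kappa$, inequality (\ref{eq:gain-d}) is equivalent to
\begin{equation}\label{eq:interval}
1/b<d_i/\delta<b.
\end{equation}
By (\ref{eq:ratio}) and (\ref{eq:spread-d}), we can choose $\delta$ with
\[
d_{\max}/b<\delta<d_{\min}\min\{b,\,k_2/k_1\}.
\]
Then (\ref{eq:interval}) holds, and $\delta/k_2<h:=d_{\min}/k_1$. Put $t=\sqrt h+\sqrt{m_{\min}}$ and $\mu=h+t^2$. By (\ref{eq:spread-m}), $(t-\sqrt h)^2\le m_i\le(t+\sqrt h)^2$, that is, $|m_i-\mu|\le2t\sqrt h$. Thus
\[
k_1(m_i-\mu)^2\le4d_{\min}(\mu-h)\le4d_i(\mu-\delta/k_2),
\]
which is (\ref{eq:gain-m}). \hfill$\Box$

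\section{Case study}\label{Sec:case}

We now show that the statement of \cite{XLSS} had to be changed. Consider four machines on the ring $1$--$2$--$3$--$4$--$1$, with no other nodes, and with
\begin{gather*}
B_{12}=B_{34}=3,\qquad B_{23}=B_{41}=75,\\
P=0,\qquad \alpha=\diag(4,1,4,1).
\end{gather*}
The areas are $\{1,2\}$ and $\{3,4\}$. They are joined by a communication line of weight $1$. The gains are
\[
k_1=10,\qquad k_2\ge800,\qquad k_3=\frac{1-1/k_2}{16}.
\]
We consider two settings, which differ by exchanging $M$ and $D$:
\begin{align*}
\text{(A)}\quad M&=\diag(40,4,40,4),& D&=\diag(1,4,1,4),\\
\text{(B)}\quad M&=\diag(1,4,1,4),& D&=\diag(40,4,40,4).
\end{align*}
The imbalance is zero, so the capacity assumption of \cite{XLSS} holds for any capacity intervals that contain zero.

\begin{proposition}\label{prop:counter}
Both settings satisfy Assumptions \ref{as:network}, \ref{as:comm} and \ref{as:secure}, with $z^*=0$, as well as (\ref{eq:old}) and $k_2\ge4k_1$. Setting (A) also satisfies (\ref{eq:spread-d}), and setting (B) also satisfies (\ref{eq:spread-m}). In both settings $J$ has the eigenvalue $1$, the state $z^*$ is unstable, and the initial states whose trajectories converge to $z^*$ form a set of Lebesgue measure zero.
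\end{proposition}

\emph{Proof:} The three assumptions are immediate. We have $\alpha_R=\frac45I$, $\lambda_{\min}=\frac85$ and $\kappa=(1-1/k_2)/10>0$. In (A) all $d_i$ equal $4$, which gives (\ref{eq:spread-d}). In (B) all $m_i$ equal $4$, which gives (\ref{eq:spread-m}), and $d_{\max}/d_{\min}=40$. Since $k_2/k_1\ge80$, condition (\ref{eq:old}) holds in both settings.

Take $s=1$ and
\[
\omega=(-1,2,1,-2)^T,\qquad \lambda=(100,-100)^T.
\]
Define $\varphi$ by (\ref{eq:eig-a}), $\eta$ by (\ref{eq:eig-c}), and $\xi,u$ by (\ref{eq:control-c}). In both settings $M+D=\diag(41,8,41,8)$, and
\begin{align*}
(M+D)\omega&=(-41,\,16,\,41,\,-16)^T,\\
H\varphi=H\omega&=(66,\,84,\,-66,\,-84)^T,\\
u&=(25,\,100,\,-25,\,-100)^T.
\end{align*}
So (\ref{eq:eig-b}) holds. Moreover $p=(1+1/k_2)/10$, so $125p+200k_3=25$ and
\[
(p\,\alpha_R^{-1}+k_3L)\lambda=(25,-25)^T=-R^T(M+D)\omega.
\]
This is (\ref{eq:ctrl}). Given (\ref{eq:eig-c}) and $s\ne0$, it is equivalent to (\ref{eq:eig-d}). Hence $1$ is an eigenvalue of $J$, and $z^*$ is unstable by Theorem \ref{thm:indirect}.

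The last claim follows by a standard argument. The closed loop has no algebraic equations, and its vector field on $\mathbb{R}^{11}$ is smooth and globally Lipschitz. Its time-one map $T$ is thus a diffeomorphism, and the derivative $\exp J$ of $T$ at $z^*$ has an eigenvalue larger than one. So the disc $W$ of Theorem \ref{thm:manifold} has dimension at most $10$. Every initial state whose trajectory converges to $z^*$ lies in $\bigcup_{j\ge0}T^{-j}(W)$, which is a null set. \hfill$\Box$

\medskip
Thus no nonempty open set of initial states is attracted to $z^*$, and part (b) of \cite[Theorem 4.2]{XLSS} fails. Setting (A) shows that (\ref{eq:spread-m}) cannot be omitted from Corollary \ref{cor:explicit}. Setting (B) shows the same for (\ref{eq:spread-d}).

\begin{remark}
The failure also occurs for DPIAC. Keep the network and the prices, and let each node be an area. Take $M=\diag(39,4,39,4)$, $D=\diag(1,4,1,4)$, $k_1=10$, $k_2\ge40$ and $k_3=1$. All $d_i$ are equal, so (\ref{eq:old}) holds. With $p=p(1)\le41/400$, choose a communication ring with the positive weights
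\[
l_{12}=l_{34}=7+\frac{37p}{4},\qquad l_{23}=l_{41}=\frac{4-21p}{68}.
\]
Take $s=1$, the same $\omega$, and $\lambda=(104,100,-104,-100)^T$. Then $u=(26,100,-26,-100)^T$ satisfies (\ref{eq:eig-b}), and both sides of (\ref{eq:ctrl}) equal $(40,-16,-40,16)^T$. So $1$ is again an eigenvalue. Equal $d_i$ and $k_2>2k_1$ therefore do not ensure the stability of DPIAC, contrary to \cite[Remark 4.4]{XLSS}.
\end{remark}

\section{Conclusion}\label{Sec:conclusion}

The gain condition (\ref{eq:old}) does not guarantee the stability of MLPIAC. Under the standing assumptions it does so once the heterogeneity bounds (\ref{eq:spread-d}) and (\ref{eq:spread-m}) are added, and the stability is then locally exponential. The proof compares every node with one reference node and completes a square. With a single area it applies to all positive gains.

Assumption \ref{as:gain} is sufficient, and we do not claim that it is necessary. The exact set of stabilizing gains for a given network is not determined here.

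\appendices

\section{The inequalities of the original argument}\label{app:compare}

Let $N\ge2$. To make the derivative of its Lyapunov function nonpositive, the proof of \cite[Theorem 4.2]{XLSS} requires two pairs of inequalities between diagonal matrices. One pair concerns the term called $G_m$ there, and the other the term $G_d$. They involve constants $\epsilon\in(0,1)$ and $\beta_m,\beta_d,c_d>0$, and one further positive constant for each nonzero eigenvalue of $L\alpha_R$. Let $c_m$ be the constant for $\lambda_{\min}$.

Entry by entry, three of the four inequalities state that, for all $i\in\V_K$,
\begin{subequations}\label{eq:orig}
\begin{align}
2(n-1)(1-m_i/\mu_0)^2&<\epsilon\beta_mc_mk_1\kappa\,d_i,\label{eq:orig-a}\\
(1+\beta_d)^2c_dk_1^2d_i&<2k_2,\label{eq:orig-b}\\
(1-d_i/\delta_0)^2&<2(1-\epsilon)\kappa\,d_i/\delta_0,\label{eq:orig-c}
\end{align}
\end{subequations}
where
\[
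1/\mu_0=c_m(1+\beta_m)k_1^2\kappa,\qquad 1/\delta_0=\beta_dc_dk_1.
\]
The factor $k_1^2$ in $1/\mu_0$ is the one derived in \cite{XLSS}, in the quantity $r_y$. One display there prints it as $k_1$.

For each node, (\ref{eq:orig-a}) confines $c_m$ to a bounded interval, and (\ref{eq:orig-c}) does the same for $c_d$. The argument of \cite{XLSS} compares the left endpoints of these intervals with the upper bound from the other inequality of the pair. It does not check that the intervals of different nodes intersect, and in general they do not. The next proposition shows that Theorem \ref{thm:main} applies whenever the required constants do exist.

\begin{proposition}\label{prop:compare}
If (\ref{eq:orig}) has a solution, then Assumption \ref{as:gain} holds.
\end{proposition}

\emph{Proof:} Using $n\ge2$, $\epsilon\beta_m<1+\beta_m$ and $(1+\beta_d)^2\ge4\beta_d$, we obtain from (\ref{eq:orig}) that
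\begin{gather*}
2k_1(m_i-\mu_0)^2<\mu_0d_i,\qquad 2k_1d_{\max}<k_2\delta_0,\\
1/b<d_i/\delta_0<b,
\end{gather*}
with $b$ as in Corollary \ref{cor:explicit}. Put $h=d_{\min}/k_1$, $\mu=\mu_0+h$ and $\delta=d_{\min}d_{\max}/\delta_0$. Then $d_i/\delta$ lies between $\delta_0/d_{\max}$ and $\delta_0/d_{\min}$. This gives (\ref{eq:interval}), and hence (\ref{eq:gain-d}). Also $\delta/k_2<h/2$, so
\begin{align*}
k_1(m_i-\mu)^2&\le2k_1(m_i-\mu_0)^2+2k_1h^2\\
&<d_i(\mu_0+2h)<4d_i(\mu-\delta/k_2),
\end{align*}
which is (\ref{eq:gain-m}). \hfill$\Box$

\section{Preliminaries on linearization}\label{app:linear}

\begin{theorem}[Lyapunov's indirect method {\cite[Ch.~4]{Khalil}}]\label{thm:indirect}
Let $f$ be smooth near a point $x^*$ with $f(x^*)=0$, and let $J$ be its Jacobian at $x^*$. If all eigenvalues of $J$ have negative real part, then $x^*$ is a locally exponentially stable equilibrium of $\dot x=f(x)$. If some eigenvalue has positive real part, then $x^*$ is unstable.
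\end{theorem}

The second theorem is used only for the last claim of Proposition \ref{prop:counter}.

\begin{theorem}[Center-stable manifold {\cite[Theorem III.7]{Shub}}]\label{thm:manifold}
Let $x^*$ be a fixed point of a smooth diffeomorphism $T$ of a Euclidean space. Let $q$ be the number of eigenvalues of modulus at most one of the derivative of $T$ at $x^*$, counted with algebraic multiplicity. There are a neighborhood $U$ of $x^*$ and a $C^1$ embedded disc $W$ of dimension $q$ such that $x\in W$ whenever $T^j(x)\in U$ for all $j\ge0$.
\end{theorem}

\end{document}
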